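# The Price of Decentralization for Probabilistic Hyperproperties

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for probabilistic hyperproperties bound what decentralized agents can achieve by the value of a centralized controller on the self-composition of a Markov decision process (MDP). We ask how loose this bound can be for a given specification. We consider $m$ independent agents, with fixed initial states and separate history-dependent policies, that maximise the probability of one LTL formula over their traces. Over all MDPs with centralized value at least $v$, the worst ratio of the two values behaves in one of three ways. It is bounded by a constant, or it lies between $\Omega(\log(1/v))$ and $O(\log^{m-1}(1/v))$ as $v\to0$, or it is infinite already for $v=1$. A combinatorial condition on the formula determines the case, and the exponent $m-1$ is optimal. For two agents, the ratio is at most the size of the largest triangular submatrix, with unit diagonal, of the formula's truth table. This is the exact worst case for formulae that ignore an initial idle step and fail when an agent idles forever. The constant bounds and all two-agent upper bounds are achieved by randomized finite-state controllers, computed in polynomial time from the product MDP.

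## 1 Introduction

**Decentralized planning with hyperproperties.** Pontiggia et al. [13] describe a multi-agent planning problem by an MDP for a single agent and a formula of the logic PHyperLTL that relates the traces of several agents. Each agent runs in its own replica of the MDP and sees only its own history. They prove that the threshold problem is undecidable, even for two agents and one probability constraint.

**The centralized abstraction.** Their planner solves the synchronised product of the replicas with an automaton for the formula. A policy for this product sees all agents, so its value bounds the decentralized optimum from above. The bound prunes the search, and it is the reference against which the synthesised policies are measured. When the two numbers are far apart, either the policies are poor or the bound is loose. We study how loose the bound can be when only the formula is known.

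**Motivating example.** The first move of agent 2 determines in which of $N$ time slots it will visit a target. Agent 1 must then commit to a slot of its own. A centralized controller knows the slot of agent 2 at this point, but agent 1 does not.

If the agents must *meet* and the slot is uniform, the two values are $1$ and $1/N$. In a *race*, agent 1 only has to arrive no earlier than agent 2, so it can take the last slot. Now make waiting risky: agent 2 gets slot $j$ with probability $2^{j-N-1}$ (and otherwise fails), and agent 1 survives until slot $i$ with probability $2^{1-i}$. The centralized value is $N2^{-N}$ and the decentralized value is below $2^{1-N}$. The ratio is again unbounded, but only logarithmic in the inverse of the value. We will see that races never do worse than logarithmic. We will also see that, if the agents must arrive at *different* times, no MDP has a ratio above $2$.

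**Contributions.** We work in the fragment $\mathsf{PHyperLTL_{DEC}}$ of [13], with history-dependent policies and a maximising objective.

1. Every formula has a constant, polylogarithmic or total loss. We characterise the three classes for any number of agents (Theorem 3.3).
2. For two agents, we determine the exact worst-case ratio of every goal-directed formula (Theorem 3.5). For the race, the loss is $(1+o(1))\ln(1/v)$.
3. We round a centralized policy to decentralized controllers by letting each agent simulate the others *conditioned on the team succeeding*. For goal-directed two-agent formulae with bounded ratio, no rounding has a better worst-case guarantee.

### Related work

**Centralized bounds.** Centralized relaxations are standard for decentralized POMDPs [12] and are used to verify probabilistic hyperproperties [8]. Our agents are transition-independent in the sense of [3]. Exact planning in general decentralized models is intractable [4], and the tractable relational hyperproperties of [9] avoid self-composition. Jonáš et al. [10] show that the ratio between autonomous and coordinated optima is unbounded for one objective, the expected time of the first arrival. Bhustali et al. [5] study the price of decentralization in engineering systems through reinforcement learning. We know of no earlier classification of temporal specifications by this ratio.

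**Imaginary teammates.** The closest algorithm is the *imaginary play* of Karabag, Neary and Topcu [11], in which agents that lose communication simulate their teammates. Its guarantees depend on the total correlation of the given joint policy. We take the idea of simulation from that work and add conditioning on success. This makes the guarantee depend on the formula alone. Example 4.2 shows that the conditioning is needed.

**Triangular and diagonal patterns.** Our two-agent parameters are known as *chain length* and *non-redundancy* in work on sparsification by Brakensiek and Guruswami [6]. Lemma 4.4 is a measure-theoretic version of inequalities for feedback graphs due to Alon et al. [1] and of a support bound in [6, Lemma 3.3]. Both papers also place geometric weights on a triangular pattern, as Lemma 5.2 does. Our contribution on this side is to reduce infinite-horizon planning to such inequalities with no loss in the constant.

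## 2 Background

An *MDP* $M=(S,\mathit{Act},\mathcal P,L)$ has finite sets of states and actions, a rational transition function $\mathcal P\colon S\times \mathit{Act}\to \mathit{Distr}(S)$, and a labelling $L\colon S\to2^{AP}$. A *policy* maps finite paths to actions. A *trace* is an element of $(2^{AP})^\omega$. In the *self-composition* $M^m$, the $m$ replicas of $M$ move synchronously, and their transitions are independent given their actions.

Throughout, $m\ge2$ and $\varphi$ is a satisfiable LTL formula whose propositions are tagged with agents $1,\dots,m$. It is evaluated on $m$-tuples of traces. An *instance* consists of an MDP and initial states $s_1,\dots,s_m$. The planning problem is
$$\exists(\hat\sigma_1\dots\hat\sigma_m).\ \forall \hat s_1\in\{s_1\}(\hat\sigma_1)\dots\forall \hat s_m\in\{s_m\}(\hat\sigma_m).\ \mathbb P_{\max}(\varphi).$$

**Definition 2.1 (Values).** The *decentralized value* $\mathrm{dec}$ of an instance is the supremum of the probability of $\varphi$ over $m$-tuples of policies for $M$. The *centralized value* $\mathrm{cen}$ is the supremum over policies for $M^m$.

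Clearly $\mathrm{dec}\le\mathrm{cen}$. Private coins do not increase $\mathrm{dec}$: by Fubini's theorem, their outcomes can be fixed without lowering the probability of $\varphi$.

The *synchronised product* $\mathcal D$ is the product of $M^m$ with a deterministic Rabin automaton for $\varphi$. We use two standard facts [2, 7]. First, $\mathrm{cen}$ is attained by a deterministic policy that is memoryless on $\mathcal D$ and is computable in time polynomial in the size of $\mathcal D$. Second, every non-empty $\omega$-regular language contains an ultimately periodic word.

## 3 The Loss of a Specification

**Definition 3.1 (Loss).** For $0<v\le1$, let $\mathrm{loss}_\varphi(v)$ be the supremum of $\mathrm{cen}/\mathrm{dec}$ over all instances with $\mathrm{cen}\ge v$. The ratio is $\infty$ if $\mathrm{dec}=0$. The *price* of $\varphi$ is $\sup_v\mathrm{loss}_\varphi(v)$.

All asymptotic statements fix $\varphi$ and let $v\to0$.

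### 3.1 Three Classes of Formulae

The loss depends on whether agents can follow different successful plans and still succeed together.

**Definition 3.2 (Mixability).** A *list* is a finite sequence $\mathbf x^1,\dots,\mathbf x^n$ of trace tuples that satisfy $\varphi$. Repetitions are allowed. Indices $j_1,\dots,j_m$ *select* the tuple $(x^{j_1}_1,\dots,x^{j_m}_m)$. This tuple is a *mix* if the indices are pairwise distinct.

- $\varphi$ is *weakly $n$-mixable* if every list of length $n$ has a mix that satisfies $\varphi$.
- $\varphi$ is *strongly $n$-mixable* if every list of length $n$ has $m$ distinct indices all of whose $m!$ mixes satisfy $\varphi$.

We omit $n$ to mean "for some $n$".

**Theorem 3.3.** *Exactly one of the following cases holds.*

1. *$\varphi$ is strongly $n$-mixable for some $n$. Then its price is at most $\binom nm$.*
2. *$\varphi$ is weakly $n$-mixable for some $n$, but not strongly mixable. Then, for a constant $K_m$ depending only on $m$,*
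$$(1-o(1))\ln(1/v)\ \le\ \mathrm{loss}_\varphi(v)\ \le\ K_m\,n^m\,(1+\ln(1/v))^{m-1}.$$
3. *$\varphi$ is not weakly mixable. Then for every $\varepsilon>0$ some instance has $\mathrm{cen}=1$ and $\mathrm{dec}\le\varepsilon$.*

*For every $m$, some formula has loss $\Theta(\log^{m-1}(1/v))$.*

In particular, no formula has a loss of order $\log\log(1/v)$ or $1/\sqrt v$.

### 3.2 Two Agents

**Definition 3.4.** Let $m=2$. A list $(x_1,y_1),\dots,(x_n,y_n)$ is *triangular* if $(x_i,y_j)$ violates $\varphi$ whenever $i<j$. It is *diagonal* if this holds whenever $i\ne j$. Let $\mathrm{tri}(\varphi)$ and $\mathrm{diag}(\varphi)$ be the suprema of the lengths of such lists.

The formula is *goal-directed* if there is an idle letter $\iota\in2^{AP}$ with two properties. Prefixing both traces with $\iota$ does not change the truth of $\varphi$, and $\varphi$ is false whenever one trace is $\iota^\omega$.

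**Theorem 3.5.** *Let $m=2$, $t=\mathrm{tri}(\varphi)$ and $k=\mathrm{diag}(\varphi)$.*

- *(a) The price of $\varphi$ is at most $t$. If $\varphi$ is goal-directed, it equals $t$.*
- *(b) If $k<\infty$, then $\mathrm{loss}_\varphi(v)\le(k+o(1))\ln(1/v)$.*
- *(c) The three cases of Theorem 3.3 are, in order, $t<\infty$, $k<t=\infty$, and $k=\infty$.*

Thus every two-agent formula has loss $\Theta(1)$, $\Theta(\log(1/v))$ or $\infty$. Section 4 and Appendix A prove the upper bounds of both theorems. Section 5 proves the remaining claims.

## 4 Planning by Optimistic Rounding

Fix an instance and an optimal deterministic centralized policy $\bar\sigma$, memoryless on $\mathcal D$. Let $\Omega$ be the set of *runs*, that is, infinite sequences of joint states starting in $(s_1,\dots,s_m)$. Let $\rho$ be the law on $\Omega$ induced by $\bar\sigma$, and let $G$ be the set of runs that satisfy $\varphi$. Assume that $V:=\rho(G)=\mathrm{cen}$ is positive.

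A *history* is a finite prefix $h$ with $\rho(h)>0$. Write $\rho(\mathbf z\mid h)$ for the law of the next joint state and $\rho_i(\cdot\mid h)$ for its $i$-th marginal. Since $\bar\sigma$ is deterministic,
$$\rho(\mathbf z\mid h)=\prod_i\rho_i(z_i\mid h).\tag{1}$$

For an event $B$ with $\rho(B)>0$, let $\rho^B=\rho(\cdot\mid B)$, with expectation $\mathbb E_B$. Define $\rho^B(\mathbf z\mid h)$ and $\rho_i^B(\cdot\mid h)$ in the same way. When $\rho^B(h)=0$, set them equal to the unconditioned laws.

### 4.1 The Controllers

**Definition 4.1 (Rounding towards $B$).** Each agent $i$ keeps a private imagined history $h$, whose $i$-th component is its true history. In every step it does the following.

1. It plays the $i$-th component of $\bar\sigma(h)$ and observes its next state $u$.
2. It draws $\mathbf z$ from $\rho^B(\cdot\mid h)$ conditioned on $z_i=u$. If $\rho^B_i(u\mid h)=0$, it uses $\rho$ in place of $\rho^B$.
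3. It appends $\mathbf z$ to $h$.

Let $W_B$ be the probability that the true traces satisfy $\varphi$. The *optimistic rounding* is the case $B=G$, and we write $W=W_G$.

These controllers use only private coins, so $W_B\le\mathrm{dec}$.

For $B=G$ they are finite-state. Let $\mathrm{val}(d)$ be the acceptance probability under $\bar\sigma$ from a state $d$ of $\mathcal D$. If $h$ and $h\mathbf z$ lead to $d$ and $d'$, and $\mathrm{val}(d)>0$, then the usual Doob transform gives
$$\rho^G(\mathbf z\mid h)=\rho(\mathbf z\mid h)\,\mathrm{val}(d')/\mathrm{val}(d).$$
Hence an agent needs to store only one state of $\mathcal D$, and its controller is computable in time polynomial in the size of $\mathcal D$. The upper bounds in Theorems 3.3(1) and 3.5 will be proved with $W$ in place of $\mathrm{dec}$.

**Example 4.2.** Two agents must reach a target at different times. With probability $\varepsilon$, the first move of agent 2 ensures that it arrives at time 2. Otherwise it arrives at time 3 with probability $\varepsilon^2$, and else never. At time 1, agent 1 chooses whether to arrive at time 2 or 3. Here $V\ge\varepsilon$, but simulation without conditioning gives only $W_\Omega\le2\varepsilon^2$. The optimistic rounding gives $W\ge V/2$, because this formula has $\mathrm{tri}=2$ (Section 6).

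### 4.2 Likelihood Ratios

For a history $h=\mathbf z^0\dots\mathbf z^N$ with prefixes $h^\ell=\mathbf z^0\dots\mathbf z^\ell$, put
$$f_i^B(h)=\prod_{\ell<N}\frac{\rho_i^B(z_i^{\ell+1}\mid h^\ell)}{\rho_i(z_i^{\ell+1}\mid h^\ell)}.$$
Intuitively, $f_i^B$ measures how much luck agent $i$ needs in its own transitions. It can imagine the luck of the others at no cost.

For runs $\omega^1,\dots,\omega^m$, let $\chi(\omega^1,\dots,\omega^m)\in\{0,1\}$ be the truth value of $\varphi$ when each agent $i$ takes its trace from $\omega^i$.

**Lemma 4.3.** *Along $\rho$-almost every run $\omega$, the values $f_i^B(h)$ converge to a finite limit $f_i^B(\omega)$. The limit is positive $\rho^B$-almost surely, and:*

- *(a) $\mathbb E_B\big[\prod_i f_i^B\big]\le1/\rho(B)$.*
- *(b) $\mathbb E_B[f_i^A/f_i^B]\le1$ whenever $\rho(A)>0$. In particular, $\mathbb E_B[1/f_i^B]\le1$.*
- *(c) For independent $\omega^1,\dots,\omega^m$ with law $\rho^B$,*
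$$W_B\ \ge\ \mathbb E\left[\frac{\chi(\omega^1,\dots,\omega^m)}{\prod_i f_i^B(\omega^i)}\right].$$

*Proof.* Under $\rho$, each new factor of $f_i^B$ has conditional mean 1. By (1), the new factors of different agents are conditionally independent. So each $f_i^B$, and also $\prod_i f_i^B$, is a non-negative martingale of mean 1. The martingale convergence theorem gives the limits. Fatou's lemma gives $\int\prod_i f_i^B\,d\rho\le1$, which implies (a).

Under $\rho^B$, all finite products $f_i^B(h)$ are almost surely positive. The new factor of $f_i^A/f_i^B$ has conditional mean
$$\sum_{u:\ \rho_i^B(u\mid h)>0}\rho_i^A(u\mid h)\le1,$$
so this quotient is a non-negative supermartingale. For $A=\Omega$ we have $f_i^A=1$, and Fatou's lemma shows that the limit $f_i^B$ is almost surely positive. For general $A$ it then gives (b).

Let $\mu_i$ be the law of the run imagined by agent $i$. If $\rho^B(h)>0$, Definition 4.1 gives
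$$\mu_i(h)=\prod_{\ell<N}\rho_i(z_i^{\ell+1}\mid h^\ell)\,\frac{\rho^B(\mathbf z^{\ell+1}\mid h^\ell)}{\rho_i^B(z_i^{\ell+1}\mid h^\ell)}=\frac{\rho^B(h)}{f_i^B(h)}.$$
Let $C$ be a finite union of cylinders. Sum this identity over the histories of length $N$ whose cylinders lie in $C$, and let $N\to\infty$. Fatou's lemma yields $\mu_i(C)\ge\mathbb E_B[\mathbf 1_C/f_i^B]$. Both sides are finite measures, so the monotone class theorem extends the inequality to all Borel sets $C$.

The $m$ imagined runs are independent, and each contains the true trace of its owner. Hence $W_B=\int\chi\,d\mu_1\cdots d\mu_m$, and (c) follows. ∎

For the rest of this section, write $f_i=f_i^G$, $H=(\prod_i f_i)^{-1/m}$ and $Z=\mathbb E_G[H]$. Jensen's inequality with (a), and the AM–GM inequality with (b), give
$$V^{1/m}\le Z\le1.\tag{2}$$

### 4.3 Guarantees for Two Agents

Let $m=2$, and write $\omega\to\omega'$ if $\chi(\omega,\omega')=1$. This relation is reflexive on $G$.

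**Lemma 4.4.** *Let $\nu$ be a measure on $G$ of total mass $\beta\in(0,1]$, and let $q(\omega)=\nu\{\omega':\omega\to\omega'\}$. For every $\delta>0$,*
$$\int\frac{d\nu}{q+\delta}\le\mathrm{tri}(\varphi).$$
*If $k=\mathrm{diag}(\varphi)$ is finite, the integral is also at most $k\ln\big(1+\frac1{k\delta}\big)$.*

*Proof.* Draw $\omega^1,\omega^2,\dots$ independently from $\nu/\beta$. Call $j$ a *record* if $\omega^j\not\to\omega^i$ for all $i<j$. Any finite set of records, in decreasing order, gives a triangular list. So there are at most $\mathrm{tri}(\varphi)$ records. Their expected number is
$$\sum_{j\ge1}\int\Big(1-\frac q\beta\Big)^{j-1}\frac{d\nu}\beta=\int\frac{d\nu}q,$$
where $1/0=\infty$. This proves the first bound.

For the second, we claim that $X=\{q\le a\}$ satisfies $\nu(X)\le ka$ for every $a\ge0$. Suppose not, and draw $N>k$ independent runs from the normalised restriction of $\nu$ to $X$. Choose an inclusion-minimal set $J$ of indices such that every $j\le N$ has some $i\in J$ with $\omega^i\to\omega^j$. By minimality, each $i\in J$ covers an index $j(i)$ that no other member of $J$ covers. Pairing the first trace of $\omega^i$ with the second trace of $\omega^{j(i)}$ gives a diagonal list. So $|J|\le k$, and we may enlarge $J$ to size $k$.

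A fixed set of $k$ indices covers all the other samples with probability at most $(ka/\nu(X))^{N-k}$. Thus $1\le\binom Nk(ka/\nu(X))^{N-k}$, which is false for large $N$. This proves the claim. Therefore
$$\int\frac{d\nu}{q+\delta}=\int_0^\infty\frac{\nu\{q\le a\}}{(a+\delta)^2}\,da\le\int_0^\infty\frac{\min(1,ka)}{(a+\delta)^2}\,da=k\ln\Big(1+\frac1{k\delta}\Big).\qquad∎$$

*Proof of the upper bounds in Theorem 3.5.* Take $d\nu=d\rho^G/f_2$. By Lemma 4.3, its mass is at most 1 and $\mathbb E_G[(q+\delta)/f_1]\le W+\delta$. By (2) and the Cauchy–Schwarz inequality,
$$V\le\Big(\mathbb E_G\Big[\frac1{\sqrt{f_1f_2}}\Big]\Big)^2\le\mathbb E_G\Big[\frac{q+\delta}{f_1}\Big]\,\mathbb E_G\Big[\frac1{(q+\delta)f_2}\Big]\le(W+\delta)\int\frac{d\nu}{q+\delta}.$$
If $t<\infty$, Lemma 4.4 with $\delta\to0$ gives $V\le tW$.

If $k<\infty$ and $V\ge v$, put $\Lambda=1+\ln(1/v)$ and $\delta=v/(k\Lambda^2)$. Lemma 4.4 gives
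$$W\ge\frac Vk\left(\frac1{\ln(1+\Lambda^2/v)}-\frac1{\Lambda^2}\right)=\frac{(1-o(1))\,V}{k\ln(1/v)}.\qquad∎$$

### 4.4 Guarantees for More Agents

*Proof of Theorem 3.3(1).* Let $\chi^*$ be the minimum of $\chi$ over all permutations of its arguments. It is symmetric, so Lemma 4.3(c) gives
$$W\ge\mathbb E\Big[\chi^*(\omega^1,\dots,\omega^m)\prod_i f_i(\omega^{i+c})^{-1}\Big]$$
for every cyclic shift $c$ of the indices. Average over the $m$ shifts and apply the AM–GM inequality:
$$W\ge\mathbb E\Big[\chi^*(\omega^1,\dots,\omega^m)\prod_jH(\omega^j)\Big]=Z^m\,p.$$
Here $p$ is the probability that $\chi^*=1$ on $m$ independent samples from the law $H\,d\rho^G/Z$. Any $n$ such samples form a list, so some $m$ of them have $\chi^*=1$. The union bound gives $\binom nm p\ge1$. By (2), $W\ge V/\binom nm$. ∎

If $\varphi$ is only weakly mixable, we cannot average over shifts. We instead look for runs on which every $f_i$ is nearly constant. Each $\ln f_i$ typically ranges over an interval of length $O(1+\log(1/V))$. Unless the rounding is already good, their sum is close to $\ln(1/V)$, which leaves $m-1$ degrees of freedom. We condition on a smaller range, recompute the ratios, and repeat. Appendix A gives the full proof of the upper bound in Theorem 3.3(2). It rounds towards events other than $G$, so we do not claim finite memory for that bound.

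## 5 From Lists to Hard MDPs

All our lower bounds use one construction. A *menu problem* gives each agent a finite indexed family of traces that agree on their first two letters. Each agent is either a *leader*, with one rational distribution on its family, or a *follower*, with a finite non-empty menu of such distributions. Each follower chooses a menu item, and the traces are drawn independently.

**Lemma 5.1.** *For every menu problem there is an instance with the following properties. Its value $\mathrm{dec}$ is the best probability of $\varphi$ over fixed menu choices. Its value $\mathrm{cen}$ is at least the probability achieved by any rule that chooses after seeing the leaders' draws.*

*Proof.* Consider all ways to replace the given traces while preserving their first two letters and the truth of $\varphi$ on every tuple. They form a non-empty $\omega$-regular language over a product alphabet. So we may assume that all traces are ultimately periodic.

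Represent each trace by its own deterministic lasso. A leader moves at random, in its first step, to position 1 of one of its lassos. A follower first moves to a state labelled with its common second letter. There, each action implements a menu item and leads to position 2 of the lassos. Actions have no effect elsewhere. Let $M$ be the disjoint union of these components.

A follower has seen nothing random when it chooses, whereas a centralized policy has seen all the leaders' draws. ∎

**Lemma 5.2.** *Fix the traces of all but two agents. Suppose that these two have families $x_0,\dots,x_N$ and $y_1,\dots,y_{N+1}$, each agreeing on the first two letters. Suppose that $(x_i,y_i)$ satisfies $\varphi$ for $1\le i\le N$, and that $(x_i,y_j)$ violates $\varphi$ whenever $i<j$. Then, for every rational $r>1$, some instance has*
$$\mathrm{cen}\ge N(r-1)r^{-N}\qquad\text{and}\qquad\mathrm{dec}\le r^{1-N}.$$
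*Its ratio is therefore at least $N(1-1/r)$.*

*Proof.* The leader draws $y_j$ with probability $(r-1)r^{j-N-1}$ for $j\le N$, and $y_{N+1}$ with the remaining probability $r^{-N}$. Item $i\in\{1,\dots,N\}$ of the follower gives $x_i$ with probability $r^{1-i}$, and $x_0$ otherwise.

Answering $y_j$ with item $j$ contributes at least $(r-1)r^{-N}$ for each $j\le N$. A fixed item $i$ succeeds with probability at most
$$r^{1-i}\sum_{j\le i}(r-1)r^{j-N-1}\le r^{1-N}.$$
Apply Lemma 5.1. ∎

*Proof of the equality in Theorem 3.5(a).* Take a triangular list of length $N$ and prefix all its traces with $\iota\iota$. Add $x_0=y_{N+1}=\iota^\omega$. Lemma 5.2 with $r\to\infty$ shows that the price is at least $N$. ∎

The *order type* of $(j_1,\dots,j_m)$ records the relations $<$, $=$ and $>$ among its entries. Call a list *homogeneous* if its members agree, agent by agent, on the first two letters, and the truth of $\varphi$ on a selected tuple depends only on the order type of the indices.

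For every $N$, each sufficiently long list has a homogeneous sublist of length $N$. To see this, first apply the pigeonhole principle to the letters. Then apply Ramsey's theorem to index sets of each size $1,\dots,m$, colouring a set by the truth values of the selections that use exactly its indices.

*Proof of the lower bound in Theorem 3.3(2).* Since $\varphi$ is not strongly mixable, there are arbitrarily long homogeneous lists in which some strict order type violates $\varphi$. Take one of length at least $\max(n,\,m+2N)$. By weak $n$-mixability, some other strict order type satisfies $\varphi$.

Adjacent transpositions connect all orders of the agents. So a satisfying and a violating type differ only by swapping two adjacent agents. Name them $a$ and $b$, so that $\varphi$ holds when $a$ has the larger index. Fix the indices of the other agents at the two ends of the list, respecting this order. At least $2N+2$ consecutive members remain between them, which we renumber from 1.

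Let $x_i$ be the trace of $a$ in member $2i+1$, and let $y_j$ be the trace of $b$ in member $2j$. Then $(x_i,y_j)$ satisfies $\varphi$ exactly when $j\le i$. So Lemma 5.2 applies for every $N$.

Fix $r$ and take $N=\lfloor\log_r(1/v)\rfloor$. For small $v$, the instance has $\mathrm{cen}\ge v$. Hence
$$\liminf_{v\to0}\frac{\mathrm{loss}_\varphi(v)}{\ln(1/v)}\ge\frac{1-1/r}{\ln r}.$$
The right side tends to 1 as $r\to1$. ∎

*Proof of Theorem 3.3(3).* For any $N$, take a homogeneous list of length $mN$ with no satisfying mix. An order type partitions the agents into ordered blocks of equal index. The type with one block satisfies $\varphi$, and no type with $m$ blocks does. Choose a satisfying type with as many blocks as possible.

Give its blocks disjoint intervals of $N$ indices, in the same order. In each block, one agent is a leader and draws a uniform index from the interval. The others are followers and may choose any index in it. Each agent uses its own trace in the member with that index.

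If all followers copy their leaders, $\varphi$ holds, so $\mathrm{cen}=1$. Any disagreement splits a block, which violates $\varphi$ by maximality. There is at least one follower, and a fixed choice matches its leader with probability $1/N$. Thus $\mathrm{dec}\le1/N$. ∎

*Proof that the exponent $m-1$ is attained.* Use targets $T^1,\dots,T^{m-1}$. Let $\varphi$ say that, for each $\ell<m$, agent $\ell$ visits $T^\ell$ and agent $m$ first visits $T^\ell$ no later than agent $\ell$ first does.

Given a list of length $m$, let the agents $\ell=1,\dots,m-1$ in turn take an unused member in which their own arrival is latest. Agent $m$ takes the remaining member. In that member it reaches each $T^\ell$ no later than agent $\ell$, whose chosen arrival is at least as late. So $\varphi$ is weakly $m$-mixable, and Proposition A.1 gives the upper bound.

For the lower bound, run $m-1$ independent copies of the menu problem of Lemma 5.2 with $r=2$, one for each target. Agent $m$ leads all of them and agent $\ell$ follows in copy $\ell$. An index $j\in\{1,\dots,N\}$ means arrival at time $j+1$, and the indices $0$ and $N+1$ mean no arrival. Then
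$$\mathrm{cen}\ge(N2^{-N})^{m-1}\qquad\text{and}\qquad\mathrm{dec}\le(2^{1-N})^{m-1}.$$
Taking $N=\lfloor\log_2(1/v)/(m-1)\rfloor$ gives $\mathrm{loss}_\varphi(v)\ge(N/2)^{m-1}$. ∎

*Proof of Theorem 3.5(c).* By definition, $\varphi$ is weakly $n$-mixable exactly when $k<n$. Strong $n$-mixability implies $t<n$. If $\varphi$ is not strongly mixable, there are arbitrarily long homogeneous lists in which one of the two strict order types violates $\varphi$. Such a list or its reverse is triangular, so $t=\infty$. ∎

## 6 Case Studies

We classify the three kinds of $\mathsf{PHyperLTL_{DEC}}$ specification evaluated in [13], and add two others. The bounds are worst cases over all MDPs. Let $\tau_i$ be the first time at which agent $i$ visits the target $T$.

**Meeting.** For $\Diamond(T_1\land T_2)$, let member $j$ of a list have both agents at the target at time $j$ only. These lists are diagonal, so the loss is total.

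**Race.** The formula $(\neg T_1\,\mathsf U\,T_2)\land\Diamond T_1$ says that $\tau_2\le\tau_1<\infty$. It agrees with the motivating formula of [13] when the target is absorbing. Of any two satisfying pairs, the later arrival of agent 1 suits both arrivals of agent 2, so $\mathrm{diag}=1$. The pairs with $\tau_1=\tau_2=j$ show that $\mathrm{tri}=\infty$. The upper and lower bounds therefore match:
$$\mathrm{loss}(v)=(1+o(1))\ln(1/v).$$

The race $\tau_1\le\dots\le\tau_m<\infty$ falls under Theorem 3.3(2) for every $m$. It is weakly $m$-mixable: let the agents $1,\dots,m$ in turn take an unused member in which they arrive earliest. The lists in which everyone arrives at time $j$ in member $j$ rule out strong mixability.

**Current state opacity.** This specification requires, among other things, that the two agents are always in the same region. With at least two regions, satisfying pairs with different region sequences form arbitrarily long diagonal lists. The loss is total. So a high centralized bound for this formula does not, by itself, imply that good decentralized policies exist.

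**Separated arrivals.** For a fixed $d\ge1$, require that both agents arrive and that $|\tau_1-\tau_2|\ge d$. This LTL property is goal-directed with $\iota=\emptyset$, and its price is exactly $2d$.

Indeed, the pairs $(\tau_1,\tau_2)=(j+d,\,j)$ for $1\le j\le2d$ form a triangular list. Conversely, the arrival times of agent 2 in a triangular list are distinct. All but the first are within distance $d-1$ of the arrival of agent 1 in the first member. So the length is at most $1+(2d-1)$.

**Combinations of local goals.** A triangular matrix with unit diagonal is invertible. Hence $\mathrm{tri}(\varphi)$ is at most the rank of the truth table of $\varphi$ over any field. For example, let $\varphi$ be the exclusive or of $r$ formulae $\alpha_\ell\land\beta_\ell$, where $\alpha_\ell$ concerns only agent 1 and $\beta_\ell$ only agent 2. Its rank over $\mathbb F_2$ is at most $r$, and so is its price.

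Also, $\mathrm{tri}(\varphi)=1$ exactly when the satisfying pairs form a Cartesian product. Among goal-directed two-agent formulae, these are the only ones for which the abstraction is exact on every instance.

## 7 Conclusion

For independent agents with separate policies, the formula determines whether the centralized bound is accurate up to a constant, accurate up to polylogarithmic factors, or arbitrarily loose even at value 1. For goal-directed two-agent formulae the constant is a combinatorial invariant, and a finite-state rounding attains it.

Two questions remain open. For a given $n$, weak and strong $n$-mixability are LTL unsatisfiability questions over $mn$ traces, but we do not know whether the existence of such an $n$ is decidable. For $m\ge3$, we do not know whether the loss in the middle class is always an integer power of the logarithm, up to constant factors.

## A The Polylogarithmic Bound

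We use the notation of Section 4. The following proposition implies the upper bound in Theorem 3.3(2).

**Proposition A.1.** *If $\varphi$ is weakly $n$-mixable and $V>0$, then*
$$V\le K_m\,n^m\,(1+\ln(1/V))^{m-1}\,\mathrm{dec},$$
*where $K_m$ depends only on $m$.*

*Proof.* Say that an event $B\subseteq G$ has *width* $w\ge1$ if there are an event $A$ with $\rho(A)>0$ and reals $l_1,\dots,l_m$ such that
$$f_i^A\ge e^{l_i}\ \text{ almost surely on $B$ for all } i,\qquad\rho(B)\ge e^{-w-\sum_il_i}.$$
An event of width $w$ also has every larger width. Taking $A=\Omega$ and $l_i=0$ shows that $G$ has width $1+\ln(1/V)$.

**Claim.** There is $c_m>0$, depending only on $m$, such that every event $B$ of width $w$ satisfies one of the following.

- (I) $\mathrm{dec}\ge c_m\,n^{-m}\rho(B)$.
- (II) Some $B'\subseteq B$ has a width $w'$ with $1\le w'\le w/8$ and
$$\frac{\rho(B')}{(w')^{m-1}}\ \ge\ \exp\!\big(-4m^2w^{-1/3}\big)\,\frac{\rho(B)}{w^{m-1}}.$$

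The claim implies the proposition. Start from $G$ and apply (II) until (I) holds. The quantity $w^{1/3}$ at least halves in each step and stays at least 1. So the process stops, and the values of $w^{-1/3}$ sum to at most 2. The final width is at least 1, so the final event has probability at least
$$e^{-8m^2}\,V/(1+\ln(1/V))^{m-1}.$$
Now (I) gives the proposition. It remains to prove the claim.

*Step 1: tail bounds.* By lowering $l_1$, assume that $\rho(B)=e^{-w-\sum_il_i}$. Put $u_i=\ln f_i^B-l_i$ and $U=\sum_iu_i$. Parts (b) and (a) of Lemma 4.3 give $\mathbb E_B[e^{-u_i}]\le1$ and $\mathbb E_B[e^U]\le e^w$. For $\lambda,y\ge0$, define
$$F(\lambda,y)=\{\omega\in B:\ u_i\ge-\lambda\text{ for all }i,\text{ and }U\le y\}.$$
Markov's inequality gives
$$\rho^B\big(F(\lambda,w+\lambda)\big)\ge1-(m+1)e^{-\lambda}.\tag{3}$$

*Step 2: a direct bound on the rounding.* On $F=F(\lambda,y)$, each $u_i$ lies in $[-\lambda,\,y+(m-1)\lambda]$. So at most $(y+m\lambda+1)^m$ unit cubes cover the values of $u=(u_1,\dots,u_m)$. Suppose that $\rho^B(F)>0$. For one of these cubes, the set $C$ of runs in $F$ with $u$ in the cube satisfies
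$$\rho^B(C)\ge\rho^B(F)\,(y+m\lambda+1)^{-m}.$$
For $\omega^1,\dots,\omega^m\in C$, we have
$$\prod_if_i^B(\omega^i)\le e^{y+m+\sum_il_i}=e^{y+m-w}/\rho(B).$$
Any $n$ samples from $\rho^C$ form a list, which has a satisfying mix. There are at most $n^m$ mixes. So $m$ independent samples from $\rho^C$ have $\chi=1$ with probability at least $n^{-m}$. Lemma 4.3(c) now gives
$$\mathrm{dec}\ \ge\ (en)^{-m}\,\rho^B(F)^m\,(y+m\lambda+1)^{-m^2}\,e^{w-y}\,\rho(B).\tag{4}$$

*Step 3: the cases in which (I) holds.* Let $w_0$ depend only on $m$ and be large enough for the estimates below.

If $w\le w_0$, regard $B$ as having width $w_0$. Take $\lambda=\ln(2m+2)$ and $y=w_0+\lambda$. Then $\rho^B(F)\ge1/2$ by (3), and (4) gives (I).

Now let $w>w_0$ and $\lambda=w^{1/3}$. Suppose that $\rho^B(F(\lambda,w-\lambda))\ge1/w$. Then (4) gives (I) again, because $e^\lambda\ge w^m(w+m\lambda+1)^{m^2}$ for large $w$.

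*Step 4: shrinking the width.* In the remaining case, (3) shows that the event
$$Y=F(\lambda,w+\lambda)\setminus F(\lambda,w-\lambda)$$
has $\rho^B(Y)\ge1-2/w$ for large $w$. Consider the hyperplane and simplex
$$\Pi=\Big\{\xi\in\mathbb R^m:\ \sum_i\xi_i=w-\lambda-\lambda^2\Big\},\qquad\Delta=\{\xi\in\Pi:\ \xi_i\ge-\lambda^2-3\lambda\text{ for all }i\}.$$
For a simplex cut out of $\Pi$ by lower bounds on all coordinates, or by upper bounds on all coordinates, the sum of the slacks is constant. Call this sum its *size*. The volume of the simplex is a fixed multiple of its size to the power $m-1$. The size of $\Delta$ is at most $w+4m\lambda^2=\lambda^2(\lambda+4m)$.

For a run in $Y$, the simplex $\{\xi\in\Pi:\xi_i\le u_i\text{ for all }i\}$ has size $U-(w-\lambda-\lambda^2)$, which lies between $\lambda^2$ and $\lambda^2+2\lambda$. Its points satisfy
$$\xi_i\ge u_i-\lambda^2-2\lambda\ge-\lambda^2-3\lambda.$$
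So it lies in $\Delta$ and occupies at least a fraction $(\lambda+4m)^{1-m}$ of it. By averaging over $\Delta$, there is a point $\xi\in\Delta$ for which
$$B'=\{\omega\in B:\ u_i\ge\xi_i\text{ for all }i\}$$
satisfies
$$\rho^B(B')\ge(1-2/w)(\lambda+4m)^{1-m}\ge e^{-\lambda}.$$
The last inequality holds for large $w$.

On $B'$ we have $f_i^B\ge e^{l_i+\xi_i}$ for all $i$. Moreover,
$$\rho(B')\,e^{\sum_i(l_i+\xi_i)}\ge e^{-\lambda}\,e^{-w}\,e^{w-\lambda-\lambda^2}=e^{-\lambda^2-2\lambda}.$$
Thus $B'$ has width $w'=\lambda^2+2\lambda$, with $B$ in the role of $A$. For large $w$, this width lies in $[1,w/8]$. Finally, for $\lambda\ge2$,
$$\frac{\rho(B')/(w')^{m-1}}{\rho(B)/w^{m-1}}\ \ge\ \frac{1-2/\lambda^3}{\big((1+4m/\lambda)(1+2/\lambda)\big)^{m-1}}\ \ge\ e^{-4m^2/\lambda}.$$
This is (II), which proves the claim. ∎
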